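# Finite-size scaling of the detection transition in the quadratic Hawkes decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hawkes decoder of Koyama and Shinomoto decides whether a series of events contains an exogenous fluctuation by maximizing a marginal likelihood. Its phase diagram comes from the average free energy, which does not tell how often a single series receives each verdict. Here we determine the probability that a constant exogenous rate is reported. We treat the likelihood at the quadratic order used for the phase diagram, with a bounded hyperparameter. We assume stationary Poisson cluster data with finite moments of all orders, and a continuous, nondegenerate transition. For a series of duration $T$ at distance $\epsilon\ge0$ from the boundary, on the undetectable side, the probability is $(\epsilon+T^{-1/3})^{3/8+o(1)}$. On the boundary it is therefore $T^{-1/8+o(1)}$. The exponents come from the persistence exponent of random polynomials. The optimal histogram is known to share its threshold with the decoder that omits self-excitation. We prove that, in the limit of a long series, its probability of reporting a constant rate vanishes faster than every power of $\epsilon$.

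## I. Introduction

Earthquakes, infections and online comments come in bursts, and an observer with one record of event times would like to know whether the environment changed while the record was taken. Koyama and Shinomoto [1] addressed this with the "Hawkes decoder," which fits a self-exciting process with a time-dependent exogenous rate. The roughness $\gamma$ of that rate is selected by maximizing the marginal likelihood, and $\hat\gamma=0$ is the verdict that the environment is constant.

By expanding the likelihood to quadratic order and averaging over an infinitely long series, they obtained sharp boundaries between $\hat\gamma=0$ and $\hat\gamma\neq0$. When self-excitation is left out of the decoder, the boundary agrees with that of the optimal histogram [2–5]. They concluded that the limit of detection does not depend on the method.

A real record is finite, and its likelihood is random. We ask how probable the verdict $\hat\gamma=0$ is near the boundary, and whether this probability is also independent of the method.

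We answer the first question for the quadratic likelihood, light-tailed Poisson cluster data and a continuous, nondegenerate transition. The probability vanishes with exponent $3/8$ in the distance from the boundary, and with exponent $1/8$ in the duration of the record. Thus, close to the boundary, most records from the "undetectable" regime are reported as fluctuating. The answer to the second question is negative: for long records, the corresponding probability for the histogram vanishes faster than any power of the distance.

## II. Methods

### A. Generating a series of events

Our main example is the stationary inhomogeneous Hawkes process

$$\lambda^*(t)=\nu^*(t)+\alpha^*\sum_{t_i<t}\phi^*(t-t_i),\qquad \nu^*(t)=\nu_0+\nu_1\sum_{u_l<t}e^{-(t-u_l)/\tau_e}. \tag{1}$$

Here $0\le\alpha^*<1$, the kernel $\phi^*$ is a probability density with all moments finite, and $\{u_l\}$ is a Poisson process. The input has mean $\mu$ and autocovariance $\sigma^2e^{-|u|/\tau_e}$, like the Ornstein–Uhlenbeck input of [1], but is never negative.

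More generally, we allow any stationary simple Poisson cluster process $N$ of mean rate $\Lambda>0$. Cluster centers arrive at rate $\rho$, and each carries an independent copy of a finite random set $\mathcal C$ of offsets. We assume

$$\rho\,E\Big(\sum_{t\in\mathcal C}(1+|t|)^p\Big)^p<\infty\quad\text{for all }p\ge1. \tag{2}$$

The process (1) has this form by the branching representation [6], since subcritical family sizes have exponential tails.

### B. The Hawkes decoder at quadratic order

Let $n$ be the number of events in $(0,T]$, and put $\hat\Lambda=n/T$. The decoder fits

$$\lambda(t)=\nu(t)+\alpha z(t),\qquad z(t)=\sum_{t_i<t}\phi(t-t_i).$$

Its kernel $\phi$ is a probability density on $(0,\infty)$ with $\phi(t)\le C_p(1+t)^{-p}$ for all $p$. Events before time $0$ are included in $z$. The prior for $\nu$ is Brownian with variance $\gamma^2$ per unit time and a flat mean level.

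Following Appendix B of [1], we put $\lambda=\hat\Lambda+u$ and replace the log likelihood by

$$\frac1{\hat\Lambda}\Big[\int_0^T u\,(dN-\hat\Lambda\,dt)-\frac12\int_0^Tu^2dt\Big].$$

In the basis $e_k(t)=\sqrt{2/T}\cos(\pi kt/T)$, $k\ge1$, the prior coefficients are independent with variances $(\gamma T/\pi k)^2$. Define

$$\kappa=\frac{\gamma}{\sqrt{\hat\Lambda}},\quad x=\kappa T,\quad w_k(x)=\frac{x^2}{x^2+\pi^2k^2},\quad D(x)=\log\frac{\sinh x}{x},\quad dR_\alpha=dN-\alpha z\,dt .$$

Gaussian integration gives the log marginal likelihood, up to a constant, as $L(\alpha,x)=L_0(\alpha)+\ell_\alpha(x)$, where

$$L_0(\alpha)=\frac1{\hat\Lambda}\Big[\alpha\int_0^T(z-\bar z)\,dN-\frac{\alpha^2}2\int_0^T(z-\bar z)^2dt\Big],$$

$$2\ell_\alpha(x)=\frac{Q_\alpha(x)}{\hat\Lambda}-D(x),\qquad Q_\alpha(x)=\sum_{k\ge1}w_k(x)\Big(\int_0^Te_k\,dR_\alpha\Big)^2, \tag{3}$$

and $\bar z$ is the time average of $z$.

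The *Hawkes decoder* maximizes $L$ over $0\le\alpha\le1$ and $0\le\kappa\le\kappa_{\max}$, where $\kappa_{\max}>0$ is any fixed number. The *Bayesian rate estimator* does the same with $\alpha=0$. For either method, $P_T$ denotes the probability that the maximum is attained at $\gamma=0$. We count the event $n=0$ as $\hat\gamma=0$.

### C. The free energy and the transition

Let $c_\alpha(du)$ be the covariance measure of $R_\alpha$, and let $S(\omega)$ be the power spectrum of $N$. Put

$$f_\alpha(\kappa)=\frac1\Lambda\int e^{-\kappa|u|}c_\alpha(du)=\int\frac{|1-\alpha\hat\phi(\omega)|^2S(\omega)}{\Lambda}\,\frac{\kappa\,d\omega}{\pi(\kappa^2+\omega^2)},$$

where the second form holds for $\kappa>0$.

For a cluster process, $c_0$ is $\Lambda\delta_0$ plus a nonnegative measure. Hence $v=\operatorname{Var}(z)/\Lambda\ge\int\phi^2$. For the Hawkes decoder, let

$$\alpha_0=\frac1{\Lambda v}\int_{u>0}\phi(u)\,c_0(du),$$

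and assume $0<\alpha_0<1$. This is the limiting estimate of $\alpha$ at $\gamma=0$. For the Bayesian rate estimator, let $\alpha_0=0$.

The free energy is the limit of $[L(\alpha_0,0)-L(\alpha,\kappa T)]/T$. By Appendix A, it equals

$$F(\alpha,\kappa)=\frac v2(\alpha-\alpha_0)^2+\frac\kappa4\big(2-f_\alpha(\kappa)\big). \tag{4}$$

The state $\gamma=0$ loses stability when the Fano factor of the residual, $f=f_{\alpha_0}(0)$, exceeds $2$. We measure the distance from the boundary by

$$\epsilon=2-f .$$

For $\epsilon\ge0$, we call the transition *continuous and nondegenerate* if, for some $c_*>0$,

$$F(\alpha,\kappa)\ge c_*\big[(\alpha-\alpha_0)^2+\epsilon\kappa+\kappa^2\big] \tag{5}$$

throughout the search range.

To let $\epsilon$ vary, we consider *uniform families* of models. Their members share $\kappa_{\max}$, the bounds in (2) and the bounds on $\phi$. They also share positive lower bounds on $\Lambda$, on $c_*$ when (5) is assumed, and, for the Hawkes decoder, on $\alpha_0$ and $1-\alpha_0$.

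### D. The optimal histogram

Divide $(0,T]$ into $m$ equal bins with counts $k_1,\dots,k_m$. The rule of [7] selects the $m$ that minimizes

$$2m-\chi_m^2,\qquad \chi_m^2=\frac mn\sum_{i=1}^m\Big(k_i-\frac nm\Big)^2 .$$

We allow all $m$ up to a bound that diverges with $T$. Let $P_T^{\rm hist}$ be the probability that $m=1$ is a minimizer. The threshold obtained from the average cost is again $f_0(0)=2$ [2, 5].

## III. Results

### A. The probability of reporting a constant rate

**Theorem 1.** *Apply either method of Sec. II B to a uniform family of cluster processes satisfying (2).*

*(a) If $1\le f\le2$ and (5) holds, then*

$$P_T=\big(\epsilon+T^{-1/3}\big)^{3/8+o(1)}\qquad\text{as }\epsilon+T^{-1/3}\to0. \tag{6}$$

*(b) For a fixed model with $1\le f<2$ that satisfies (5), $P_T$ converges as $T\to\infty$ to*

$$\mathcal P(f)=P\Big(f\sum_{k\ge1}w_k(x)\xi_k^2\le D(x)\ \text{ for all }x>0\Big),$$

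*where the $\xi_k$ are independent standard normal variables.*

*(c) If $f\ge2+T^{-1/3+\delta}$ for a fixed $\delta>0$, then $P_T$ decays faster than every power of $T$.*

The proof is given in Appendices A and B. In particular,

$$\mathcal P(f)=(2-f)^{3/8+o(1)}\ \text{ as }f\uparrow2,\qquad P_T=T^{-1/8+o(1)}\ \text{ at }f=2 .$$

#### Origin of the exponents

The argument can be summarized as follows. Near the boundary, the log likelihood gained by choosing $x>0$ has a downward drift of order $\epsilon x+x^2/T$ and a fluctuation of order $\sqrt x$. The fluctuation dominates up to

$$X=(\epsilon+T^{-1/3})^{-2}.$$

After division by $\sqrt x$, it approaches a stationary Gaussian process in $u=\log x$, with correlation $\operatorname{sech}[(u-u')/2]$. The verdict $\hat\gamma=0$ requires this process to stay negative over a length $\log X$.

The same process governs the real zeros of random polynomials [8]. Its persistence exponent is $3/16$ [9, 10], and $X^{-3/16}$ is the right-hand side of (6).

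#### The Bayesian rate estimator

For the process (1),

$$f=\frac{1+\theta}{(1-\alpha^*)^2},\qquad \theta=\frac{2\sigma^2\tau_e}{\Lambda},\qquad\Lambda=\frac\mu{1-\alpha^*}.$$

Condition (5) holds whenever $1<f\le2$ (Appendix C), so Theorem 1 covers the whole boundary between the "Poisson" and "Exo" regimes of [1].

For a homogeneous Hawkes process, the critical ratio is $\alpha_c=1-1/\sqrt2$. For every kernel $\phi^*$ with all moments finite,

$$\lim_{T\to\infty}P_T=(\alpha_c-\alpha^*)^{3/8+o(1)}\ \text{ as }\alpha^*\uparrow\alpha_c,\qquad P_T=T^{-1/8+o(1)}\ \text{ at }\alpha^*=\alpha_c .$$

#### The Hawkes decoder with a correct kernel

Let $\phi=\phi^*$ be exponential with timescale $\tau_s$. Fix $0<\alpha^*<1$ and $\kappa_{\max}\tau_e$, and let $1/2\le\theta\le2$. If $\tau_s/\tau_e$ is fixed and sufficiently small, then

$$f=1+\theta+O(\sqrt{\tau_s/\tau_e}),$$

and (5) holds whenever $f\le2$ (Appendix C).

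The same exponents therefore govern the boundary between the "Endo" and "Exo+Endo" regimes, near $\sigma^2\tau_e/\mu=1/[2(1-\alpha^*)]$, although $\alpha$ is now estimated from the same record.

### B. The histogram has different critical behavior

**Theorem 2.** *For every $A>0$ there is a constant $C_A$ such that every cluster process satisfying (2), with Fano factor $f_0(0)=2-\epsilon\in[1,2)$, obeys*

$$\limsup_{T\to\infty}P_T^{\rm hist}\le C_A\,\epsilon^A .$$

The cause is arithmetic (Appendix D). The covariance of the costs for $m$ and $m'$ bins contains a term proportional to $\gcd(m,m')^2$. Nearly equal bin widths thus have partly independent costs, and each octave offers many chances to beat the flat histogram.

## IV. Discussion

Earlier work on this transition concerns its location. The threshold was obtained for the histogram in [2] and for the Bayesian rate estimator in [3]. The methods were compared in [4], and self-excitation was included in [1, 5]. A related threshold appears in Cox's study of exponentially weighted forecasts [11]. These thresholds are derived from average costs.

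A second line of work concerns the "pile-up" of maximum likelihood estimates in local-level and moving-average models [12, 13]. It treats correctly specified noise, which corresponds to $f=1$. Theorem 1(b) extends that type of limit law to cluster data. The new phenomena are the vanishing of the pile-up at $f=2$, its exponents, and its dependence on the method.

The number $3/16$ is not ours. It was computed by Poplavskyi and Schehr [9] and proved by FitzGerald, Tribe and Zaboronski [10]. Strong approximation was used to reach the same Gaussian process in [8], and universality for random polynomials was extended in [14].

Our results have three limitations. They concern the quadratic likelihood (3), and we have not shown that the unexpanded likelihood has the same exponents. Condition (2) excludes power-law kernels. Finally, we obtain exponents but not prefactors.

For applications, the results show that $\hat\gamma\ne0$ does not by itself place a source beyond the phase boundary, however long the record is.

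## Appendix A: Reduction to white noise

### 1. Notation

Constants $C,c>0$ depend only on the bounds defining the uniform family. By rescaling time by a factor between 1 and 2, we take $T$ to be an integer. Put

$$r(x)=\min(x^2,x),\qquad s(x)=\min(x^2,\sqrt x),\qquad\bar\kappa=\max(\kappa,1/T),$$

so that $s\sqrt{\bar\kappa}=r/\sqrt T$. Also put

$$W(x)=\sum_kw_k(x)=\tfrac12(x\coth x-1),\qquad Y(x)=\sum_kw_k(x)(\xi_k^2-1).$$

We write $Z\prec b$, or $Z=O_\prec(b)$, if $|Z|\le T^\delta b$ outside an event of probability $O(T^{-A})$, for all $\delta,A>0$. The bound must hold for all $\alpha$ and $x$ simultaneously. Such exceptional events are discarded below.

For our quadratic forms, pointwise bounds on all moments suffice. Each form is at most quadratic in $\alpha$ and equals $x^2\sum_kb_k/(x^2+\pi^2k^2)$ with $\sum_k|b_k|/k^2\prec T^C$. After division by $r$ or $s$, it is Lipschitz in $x$ with constant $\prec T^C$. Markov's inequality on a grid of polynomial size then gives the simultaneous bound.

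Let $M_j$ be the contribution to $R_\alpha$ of the clusters centered in $(j-1,j]$, minus its mean. These signed measures are independent, and $\int(1+|t-j|)^3|M_j|(dt)$ has bounded moments of all orders. Since $\int\phi=1$,

$$M_j(\mathbb R)=\sqrt{\Lambda f_\alpha(0)}\;\eta_j,$$

where the $\eta_j$ are independent, identically distributed, standardized, and do not depend on $\alpha$.

Suppose $h_{ij}$ depends only on blocks $i$ and $j$, and has conditional mean zero given either block. Two applications of Burkholder's inequality give

$$\Big\|\sum_{i\ne j}h_{ij}\Big\|_p\le C_p\Big(\sum_{i\ne j}\|h_{ij}\|_p^2\Big)^{1/2},\qquad p\ge2. \tag{A1}$$

### 2. The quadratic form

For $0<t\le t'\le T$, the kernel of $Q_\alpha$ is

$$K(t,t')=\sum_kw_ke_k(t)e_k(t')=\kappa\,\frac{\cosh\kappa t\,\cosh\kappa(T-t')}{\sinh x}-\frac1T .$$

Extend it symmetrically, and by zero outside $(0,T]^2$. It annihilates constants, so $Q_\alpha=\sum_{i,j}\iint K\,dM_i\,dM_j$.

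Inside the square, $|K|\le C\bar K(t-t')$ and $|\nabla K|\le C\bar\kappa\bar K(t-t')$ almost everywhere, where

$$\bar K(u)=\frac{r}{T(1+\bar\kappa|u|)},\qquad\sum_{u\in\mathbb Z}\bar K(u)^2\le\frac{Cs^2}T,\qquad\bar K(u+u')\le C(1+|u'|)\bar K(u).$$

Let $\beta_i=\bar\kappa\,1_{\{1\le i\le T\}}+(1+\operatorname{dist}(i,\{0,T\}))^{-2}$. Then

$$|K(t,t')-K(i,j)|\le C\bar K(i-j)(\beta_i+\beta_j)(1+|t-i|)^3(1+|t'-j|)^3. \tag{A2}$$

If both points lie in the square, this follows from the gradient bound. If exactly one does, some coordinate has crossed $0$ or $T$, and the second term of $\beta$ applies. Moreover,

$$\sum_{i,j}\bar K(i-j)^2(\beta_i+\beta_j)^2\le Cs^2(\bar\kappa^2+1/T)\le Cr^2/T .$$

By (A1), replacing $K$ by $K(i,j)$ in the terms with $i\ne j$ costs $O_\prec(r/\sqrt T)$. The terms with $i=j$ are independent. Their sum has mean $EQ_\alpha$ and fluctuation $\prec\bar K(0)\sqrt T=r/\sqrt T$. Thus

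$$Q_\alpha-EQ_\alpha=\Lambda f_\alpha(0)Y_T+O_\prec(r/\sqrt T),\qquad Y_T(x)=\sum_{i\ne j}K(i,j)\eta_i\eta_j\prec s .$$

For the mean, we have $EQ_\alpha=\int g(u)\,c_\alpha(du)$ with $g(u)=\int K(t,t+u)\,dt$. For $y=\kappa|u|\le x$,

$$g(u)=\frac{(x-y)\cosh(x-y)+\sinh(x-y)}{2\sinh x}-\frac{x-y}x,$$

and $g(0)=W$. We claim that $|g(u)-We^{-y}|\le C|u|r/T$.

For $x\ge1$ and $y\le x$, the difference has a bounded derivative in $y$, because $\sinh(x-y)/\sinh x=e^{-y}-e^{-x}\sinh y/\sinh x$. For $x\le1$, the claim follows from the bounds on $K$ and $\nabla K$. For $|u|>T$, it follows from $g=0$ and $W\le Cr$.

By (2), $\int|u|\,|c_\alpha|(du)\le C$, so $EQ_\alpha=\Lambda f_\alpha(\kappa)W+O(r/T)$. The same bound shows that $f_\alpha(\kappa)$ is Lipschitz in $\kappa$. Since $\hat\Lambda-\Lambda\prec T^{-1/2}$, we obtain

$$2\ell_\alpha(x)=f_\alpha(0)Y_T(x)+f_\alpha(\kappa)W(x)-D(x)+O_\prec(r/\sqrt T). \tag{A3}$$

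### 3. Estimating the reproduction ratio

Each of $\int z\,dt$, $\int z\,dN$ and $\int z^2dt$ is a sum of terms depending on two blocks $i,j$, with $L^p$ norms at most

$$C_p(1+|i-j|)^{-2}(1+\operatorname{dist}(i,[0,T]))^{-2}.$$

For fixed $i-j$, the terms split into two groups of independent variables. Each sum therefore differs from its mean by $O_\prec(\sqrt T)$. For the Hawkes decoder, it follows that

$$L_0(\alpha)=\text{const}-\tfrac V2(\alpha-\tilde\alpha)^2,\qquad V=Tv+O_\prec(\sqrt T),\qquad\tilde\alpha=\alpha_0+O_\prec(T^{-1/2}).$$

Together with (A3), this proves (4).

Let $\Delta(x)=\max_\alpha L(\alpha,x)-\max_\alpha L(\alpha,0)$. The verdict $\hat\gamma=0$ means that $\Delta\le0$ everywhere.

Since $Q_\alpha\prec r$ is quadratic in $\alpha$, we have $\partial_\alpha\ell_\alpha\prec r$. For the Hawkes decoder, $\Delta$ lies between $\ell_{\tilde\alpha}$ and $\ell_{\tilde\alpha}+\sup_\alpha|\partial_\alpha\ell_\alpha|^2/2V$. For the Bayesian rate estimator, $\Delta=\ell_0$. In both cases, with $d=fW-D$,

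$$2\Delta(x)=fY_T(x)+d(x)+O_\prec\big(r/\sqrt T+r^2/T\big). \tag{A4}$$

For $x\ge1$, we have $d(x)=-\epsilon x/2+O(\log2x)$.

We also need a bound for large $x$. With $a=\alpha-\alpha_0$ and $x\ge1$, the estimates above give

$$L(\alpha,x)-\max_{\alpha'}L(\alpha',0)=\tfrac f2Y_T-TF(\alpha,\kappa)+O_\prec\big(1+x/\sqrt T+|a|\sqrt T\big).$$

Under (5), the term $-c_*Ta^2$ absorbs the last error up to $O_\prec(1)$. Hence

$$2\Delta(x)\le fY_T(x)-2c_*(\epsilon x+x^2/T)+O_\prec(x/\sqrt T),\qquad x\ge T^{1/2}. \tag{A5}$$

For $x\ge T^{3/4}$, we have $x^2/T\ge T^{1/8}\sqrt x$, so $\Delta<0$ there.

### 4. Gaussian replacement

For every function $b$ on $(0,T^{3/4}]$ that is bounded below, possibly with infinite values,

$$P(Y_T\le bs)\le P\big(Y\le(b+T^{-1/10})s\big)+CT^{-1/6}. \tag{A6}$$

The inequalities inside the probabilities are required for all $x$ in this range. The same bound holds with $Y$ and $Y_T$ exchanged.

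We prove this by Lindeberg's method with a smoothed maximum, as in [15]. Take a grid of $n_g\le T^C$ cells on which $Y/s$ and $Y_T/s$ oscillate by at most $1/T$. Choose a point $x_l$ in each cell, and let $b_l$ be the infimum of $b$ there.

Put $h=T^{-1/10}/4$. Let $\chi$ be a smooth decreasing function equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Define

$$\psi(y)=\chi\Big(\frac1{\log n_g}\log\sum_l n_g^{(y_l-b_l)/h}\Big).$$

Then $1_{\{y\le b\}}\le\psi\le1_{\{y\le b+2h\}}$. The third derivative of $\psi$ in a direction $p$ is at most $Ch^{-3}(\log n_g)^2\|p\|_\infty^3$.

The vector $y_l=Y_T(x_l)/s(x_l)$ is affine in each $\eta_i$. Its slope $p_l=2\sum_{j\ne i}K(i,j)\eta_j/s(x_l)$ is independent of $\eta_i$, and each $L^q$ norm of $p_l$ is $O(T^{-1/2})$. Thus $E\|p\|_\infty^3\le T^{-3/2+o(1)}$, even after some $\eta_j$ have been replaced by standard normal variables.

Replace the $\eta_i$ one at a time. The first two moments agree, so Taylor's formula bounds the total change in $E\psi$ by

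$$T\,h^{-3}\,T^{-3/2+o(1)}=T^{-1/5+o(1)}.$$

Finally, realize the normal variables as unit increments of a Brownian motion. Then $Y$ is the double Wiener integral of $K$, and the new $Y_T$ is that of a step function. By (A2), the two kernels differ by at most $Cr/\sqrt T$ in $L^2$. All $L^p$ norms of a double Wiener integral are comparable, so the two processes differ by $O_\prec(T^{-1/8}s)$. This proves (A6) in both directions.

## Appendix B: Derivation of the exponents

### 1. The limiting Gaussian process

Let $G$ be the centered stationary Gaussian process with covariance $\operatorname{sech}[(u-u')/2]$. We use the following result [10, Secs. 1 and 3.1]. A power series with independent standard normal coefficients has no zero in $[-1+2\varepsilon,1-2\varepsilon]$ with probability asymptotic to a positive constant times $\varepsilon^{3/8}$.

Evaluated at $\tanh(u/2)$ and normalized, this series is $G(u)$. Therefore

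$$P(G\le0\text{ on }[0,U])=e^{-(3/16+o(1))U}. \tag{B1}$$

The level $0$ may be replaced by any level tending to $0$, by a standard shift argument [16]. For $U\ge1$, the function $\int_0^U\operatorname{sech}[(u-u')/2]\,du'$ is at least $1/2$ on $[0,U]$. Its squared Cameron–Martin norm is at most $2\pi U$. Hölder's inequality gives, for constants $b$, $\eta>0$ and $q>1$,

$$P(G\le b+\eta\text{ on }[0,U])\le P(G\le b\text{ on }[0,U])^{1-1/q}e^{4\pi q\eta^2U}.$$

Letting $U\to\infty$ and then $q\to\infty$ proves the assertion. This inequality also shows that $P(G\le-2\text{ on }[0,1])>0$.

Let $S_j=\sum_{k\le j}(\xi_k^2-1)$. The Komlós–Major–Tusnády theorem [17] provides a Brownian motion $B$ such that, for all $J$ and $y>0$,

$$P\Big(\max_{j\le J}|S_j-\sqrt2B(j)|>C\log J+y\Big)\le Ce^{-cy}.$$

Sum over dyadic $J$ and include the oscillation of $B$ on unit intervals. For any $X\ge2$, with probability at least $1-1/X$, we get $|S_{\lfloor t\rfloor}-\sqrt2B(t)|\le C\log(X+t)$ for all $t$.

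Now $Y(x)=\int_0^\infty S_{\lfloor t\rfloor}(-\partial_tw_t(x))\,dt$, and

$$2\int_0^\infty w_t(x)w_t(x')\,dt=\frac{xx'}{x+x'}=\frac{\sqrt{xx'}}2\operatorname{sech}\frac{\log x-\log x'}2 .$$

Hence, with probability at least $1-1/X$,

$$\big|Y(x)-\sqrt{x/2}\;G(\log x)\big|\le C\log(X+x)\quad\text{for all }x>0. \tag{B2}$$

From now on $X=(\epsilon+T^{-1/3})^{-2}$, and $\delta>0$ is small and fixed. Since $X\le T^{2/3}$, the error $T^{-1/6}$ in (A6) is at most $X^{-1/4}$.

### 2. Upper bound

On $[X^\delta,X^{1-\delta}]$ we have

$$\epsilon x\le X^{-\delta/2}\sqrt x,\qquad x/\sqrt T\le T^{-1/6}\sqrt x,\qquad x^2/T\le T^{-\delta}\sqrt x .$$

By (A4), $\hat\gamma=0$ forces $Y_T\le o(1)\sqrt x$ on this interval. Applying (A6), (B2) and (B1) in turn gives

$$P_T\le X^{-3(1-2\delta)/16+o(1)}.$$

### 3. Lower bound

Put $\eta=3T^{-1/10}$. By (A4)–(A6), $P_T\ge P(\mathcal E)-CT^{-1/6}$, where $\mathcal E$ is the event

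$$\begin{aligned}fY+d&\le-\eta s&&\text{for }0<x\le T^{1/2},\\ fY&\le2c_*(\epsilon x+x^2/T)-\eta s&&\text{for }T^{1/2}<x\le T^{3/4}.\end{aligned} \tag{B3}$$

Fix a large constant $x_0$, and choose $c_0>0$ with $D(x)\ge2c_0x^2$ on $(0,x_0]$. Consider four events:

- $\mathcal E_0$: $\sum_k\xi_k^2/(\pi k)^2\le c_0/2$.
- $\mathcal E_1$: $Y\le-\sqrt x$ on $[x_0,X^\delta]$.
- $\mathcal E_2$: $Y\le-\sqrt x/\log X$ on $[X^\delta,X^{1+\delta}]$.
- $\mathcal E_3$: $Y\le\sqrt x\,(x/X)^{1/4}$ for all $x\ge X^{1+\delta}$.

For large $X$, they jointly imply (B3). On $(0,x_0]$, the event $\mathcal E_0$ gives $fY+d\le-c_0x^2$. On $[x_0,X^{1+\delta}]$, use $f\ge1$, $d\le C\log2x$ and $\eta\le3X^{-3/20}$.

For $x\ge X^{1+\delta}$, we have $\epsilon x+x^2/T\ge x/(8\sqrt X)$. If also $x\le T^{1/2}$, then $X\le T^{1/2}$, so $\epsilon\ge X^{-1/2}/2$. Both lines of (B3) therefore allow $fY$ to reach $c\sqrt x\,(x/X)^{1/2}$, and $\mathcal E_3$ suffices.

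All these events, and their restrictions to subintervals, are decreasing in the independent variables $\xi_k^2$. By Harris's inequality [18], the probability of an intersection is at least the product of the probabilities. The factors are as follows.

- $P(\mathcal E_0)$ is a positive constant.
- For $y\ge x_0$, apply (B2) with $y$ in place of $X$. It shows that $Y\le-\sqrt x$ on $[y,ey]$ with probability at least $c$. Hence $P(\mathcal E_1)\ge cX^{-C\delta}$.
- By (B1) and (B2), $P(\mathcal E_2)=X^{-3/16+o(1)}$.
- By (B2) and the Gaussian tail of $\sup_{[0,1]}G$, a union bound over unit intervals of $\log x$ gives $P(\mathcal E_3)\to1$.

Thus $P_T\ge X^{-3/16-C\delta+o(1)}$. Letting $\delta\to0$ in the two bounds proves Theorem 1(a).

### 4. Away from the boundary

Fix $f<2$. The function $(fY+d)/s$ extends continuously to $x=0$. It tends to $-\infty$ as $x\to\infty$, because (B2) gives $Y=o(x)$ almost surely. Its maximum is therefore attained and is strictly increasing in $\xi_1^2$, so its law has no atom.

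The second line of (B3) holds with probability tending to one, which gives $\liminf P_T\ge\mathcal P(f)$. Equations (A4) and (A6) on $(0,T^{1/2}]$ give $\limsup P_T\le\mathcal P(f)$. This proves (b).

For (c), evaluate (A4), which does not use (5), at $x=T^{2/3}$:

$$2\Delta=\tfrac12(f-2)T^{2/3}+O_\prec(T^{1/3}).$$

This is positive outside an event of probability $O(T^{-A})$, for every $A$. ∎

## Appendix C: Analysis of the free energy

The process (1) has the spectrum

$$S(\omega)=\frac{\Lambda}{|1-\alpha^*\hat\phi^*(\omega)|^2}\Big(1+\frac\theta{1+\omega^2\tau_e^2}\Big).$$

This follows because $dN-\lambda^*dt$ is white noise of intensity $\Lambda$, uncorrelated with $\nu^*$.

### 1. The Bayesian rate estimator

The function $f-f_0(\kappa)=\Lambda^{-1}\int(1-e^{-\kappa|u|})\,c_0(du)$ is concave and vanishes at $0$. If $f>1$, it is positive for $\kappa>0$. Therefore

$$4F(0,\kappa)\ge\epsilon\kappa+\frac{f-f_0(\kappa_{\max})}{\kappa_{\max}}\,\kappa^2 ,$$

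which is (5). The coefficient is continuous in the parameters of (1), so the bound is locally uniform.

### 2. The Hawkes decoder with a correct kernel

Take $\tau_e=1$. We have $v\ge1/(2\tau_s)$, and $\lambda^*=\nu^*+\alpha^*z$ gives

$$|\alpha_0-\alpha^*|=\frac{|\operatorname{Cov}(z,\nu^*)|}{\operatorname{Var}z}\le\sqrt{\theta\tau_s}.$$

This yields the stated value of $f$. Next,

$$\frac{|1-\alpha\hat\phi|^2}{|1-\alpha^*\hat\phi|^2}\le\frac{(1-\alpha)^2}{(1-\alpha^*)^2}+\frac{\omega^2\tau_s^2}{(1-\alpha^*)^2+\omega^2\tau_s^2}.$$

Integrating, with $a=\alpha-\alpha_0$, we find

$$f_\alpha(\kappa)\le\frac{(1-\alpha)^2}{(1-\alpha^*)^2}\Big(1+\frac\theta{1+\kappa}\Big)+C\tau_s\kappa\le f+C|a|-c\kappa+C\tau_s\kappa ,$$

where $C,c$ do not depend on small $\tau_s$. Hence

$$4F\ge a^2/\tau_s-C|a|\kappa+(c-C\tau_s)\kappa^2+\epsilon\kappa,$$

which implies (5) for sufficiently small $\tau_s$.

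## Appendix D: Analysis of the histogram

### 1. The limiting costs

Let $\Pi_m$ be the projection onto step functions with $m$ equal bins in $L^2[0,1]$. For a Brownian motion $B$, put

$$H_m=\|(\Pi_m-\Pi_1)\dot B\|^2,\qquad U_m=\frac{H_m-m+1}{\sqrt{2m}}.$$

Up to tight boundary terms, the bin counts are sums of the independent block totals of Appendix A. The central limit theorem therefore gives $\chi_m^2\Rightarrow(2-\epsilon)H_m$, jointly for finitely many $m$.

Selecting one bin requires $\chi_m^2\le2(m-1)$ for all allowed $m$. Consequently,

$$\limsup_{T\to\infty}P_T^{\rm hist}\le P(U_m\le1\text{ for all }m\le\epsilon^{-2}). \tag{D1}$$

Let $m\le m'$ and $g=\gcd(m,m')$. The trace of $\Pi_m\Pi_{m'}$ is $mm'$ times the sum of the squared overlaps of the bins. A small bin cut at relative position $t$ loses the fraction $2t(1-t)$ of its squared length. The positions $t$ run $g$ times through the multiples of $g/m$ in $[0,1)$. Summing gives

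$$\operatorname{tr}\Pi_m\Pi_{m'}=m-\frac{m^2-g^2}{3m'} .$$

With $u=|\log(m'/m)|$, the covariance of $U_m$ and $U_{m'}$ is thus

$$\Sigma_{mm'}=\Big(e^{-u/2}-\tfrac13e^{-3u/2}\Big)+\tfrac13e^{-u/2}\frac{g^2}{mm'}-\frac1{\sqrt{mm'}} . \tag{D2}$$

### 2. One block of bin numbers

Let $\mathcal M$ consist of the numbers $p2^j$, where $p$ is one of the first $I$ odd primes and $J<j\le2J$. Let $Z$ be a centered Gaussian vector on $\mathcal M$ with covariance $\Sigma$.

The first term of (D2) is positive semidefinite, since its Fourier transform is $(\frac14+\omega^2)^{-1}-(\frac94+\omega^2)^{-1}$. In the second term,

$$\frac{g^2}{mm'}=2^{-|j-j'|}\Big(\frac1{pp'}+(1-p^{-2})\delta_{pp'}\Big).$$

This tensor product has eigenvalues at least $\frac13\cdot\frac89$. Entrywise multiplication by the correlation matrix $e^{-u/2}$ preserves this bound. The third term has norm at most $I2^{-J}$.

For large $J$, all eigenvalues of $\Sigma$ therefore exceed $1/16$. We may write $Z=Z'+\zeta/4$, where $Z'$ is Gaussian and $\zeta$ is an independent standard normal vector. Since $\Sigma_{mm'}\le e^{-u/2}$, we also have $\operatorname{Var}\sum_mZ'_m\le7I^2J$.

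Fix $A>0$. For all sufficiently small $t>0$,

$$P(y+\zeta_m/4\le2)\le e^{-t(y+A)}\quad\text{for every real }y .$$

This is trivial for $y\le-A$. For $y\ge-A$, minus the logarithm of the left side is positive and grows quadratically.

Choose $I$ so large that $t=A/(7I)$ is allowed. Conditioning on $Z'$ gives

$$P(Z_m\le2\text{ for all }m\in\mathcal M)\le e^{-tAIJ+7t^2I^2J/2}=e^{-A^2J/14}. \tag{D3}$$

### 3. Iteration over blocks

Let $q=4^J\prod p$, which is a common multiple of $\mathcal M$. Take $J$ large enough that $q\le e^{2J}$. Let $\mathcal F_l$ be generated by the values of $B$ at multiples of $1/l$. For $m\in\mathcal M\cup\{q\}$, write

$$U_{lm}=U_l/\sqrt m+Z_m^{(l)} .$$

The vector $Z^{(l)}$ depends only on the Brownian bridges within the $l$ bins. It is independent of $\mathcal F_l$ and measurable with respect to $\mathcal F_{lq}$. It is also a normalized sum of $l$ independent copies of $(U_m)$.

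For all $l$ beyond some $l_0$, the central limit theorem gives (D3) for $Z^{(l)}$, with an extra factor 2. The chi-square moment generating function gives $Ee^{2|Z_q^{(l)}|}\le C$, with an absolute constant.

Let $\mathcal G_l$ be the event that $U_{lm}\le1$ for all $m\in\mathcal M$. Then

$$E\big[1_{\mathcal G_l}e^{|U_{lq}|}\mid\mathcal F_l\big]\le Ce^{|U_l|/2}P(\mathcal G_l\mid\mathcal F_l)^{1/2}$$

by the Cauchy–Schwarz inequality.

If $|U_l|\le2^{J/2}$, then $\mathcal G_l$ forces $Z_m^{(l)}\le2$ on $\mathcal M$, and the right side is at most $Ce^{-A^2J/28}e^{|U_l|}$. Otherwise it is at most $C\exp(-2^{J/2-1})e^{|U_l|}$. For large $J$, both bounds are at most $q^{-A^2/60}e^{|U_l|}$.

Iterate over the powers $l$ of $q$ with $l_0\le l\le\epsilon^{-2}/q$. The probability in (D1) is then at most $C_A\epsilon^{A^2/30}$. Since $A$ is arbitrary, Theorem 2 follows. ∎

## References

[1] S. Koyama and S. Shinomoto, The statistical physics of discovering exogenous and endogenous factors in a chain of events, arXiv:2003.00659 (2020).

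[2] S. Koyama and S. Shinomoto, Histogram bin width selection for time-dependent Poisson processes, J. Phys. A **37**, 7255 (2004).

[3] S. Koyama, T. Shimokawa and S. Shinomoto, Phase transitions in the estimation of event rate: a path integral analysis, J. Phys. A **40**, F383 (2007).

[4] T. Shintani and S. Shinomoto, Detection limit for rate fluctuations in inhomogeneous Poisson processes, Phys. Rev. E **85**, 041139 (2012).

[5] T. Onaga and S. Shinomoto, Bursting transition in a linear self-exciting point process, Phys. Rev. E **89**, 042817 (2014).

[6] A. G. Hawkes and D. Oakes, A cluster process representation of a self-exciting process, J. Appl. Probab. **11**, 493 (1974).

[7] H. Shimazaki and S. Shinomoto, A method for selecting the bin size of a time histogram, Neural Comput. **19**, 1503 (2007).

[8] A. Dembo, B. Poonen, Q.-M. Shao and O. Zeitouni, Random polynomials having few or no real zeros, J. Amer. Math. Soc. **15**, 857 (2002).

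[9] M. Poplavskyi and G. Schehr, Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials, Phys. Rev. Lett. **121**, 150601 (2018).

[10] W. FitzGerald, R. Tribe and O. Zaboronski, Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems, Ann. Probab. **50** (2022); arXiv:2107.14504.

[11] D. R. Cox, Prediction by exponentially weighted moving averages and related methods, J. R. Stat. Soc. B **23**, 414 (1961).

[12] N. Shephard and A. C. Harvey, On the probability of estimating a deterministic component in the local level model, J. Time Ser. Anal. **11**, 339 (1990).

[13] R. A. Davis and W. T. M. Dunsmuir, Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle, Econometric Theory **12**, 1 (1996).

[14] P. Ghosal and S. Mukherjee, Universality of persistence of random polynomials, arXiv:2410.20714 (2024).

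[15] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213 (2005).

[16] F. Aurzada and S. Dereich, Universality of the asymptotics of the one-sided exit problem for integrated processes, Ann. Inst. H. Poincaré Probab. Statist. **49**, 236 (2013).

[17] J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. II, Z. Wahrsch. Verw. Gebiete **34**, 33 (1976).

[18] T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. **56**, 13 (1960).
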